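# A Random-Order Proof of the MSR Variance Bound for Shapley Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum sample reuse (MSR) estimates all Shapley interactions of a game from one sample of coalitions. Thies et al. (2026) showed that, when coalition sizes are drawn uniformly, its worst-case variance grows like $\log n$ for single players and like $n^{s-1}$ for interactions of order $s\ge 2$. Their proof estimates a double sum of binomial ratios case by case. We give a short proof in which that sum never arises. The MSR weight is the reciprocal of a conditional probability, and this probability can be bounded by counting the gaps in a randomly ordered row. The argument covers all orders at once, has explicit constants, and also gives the matching lower bound.

## 1 Introduction

Explanations of machine learning models are often phrased as cooperative games. The players $N=\{1,\dots,n\}$ are features or training points, and a value function $\nu:2^N\to\mathbb R$ records what each coalition achieves. The Shapley value [12] measures the contribution of one player, and the Shapley interaction index [3] measures the joint effect of a group. Both depend on all $2^n$ coalitions, so they are usually estimated by sampling.

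### 1.1 Bounding the Variance of Interaction Estimates

MSR lets every sampled coalition contribute to every estimate. Wang and Jia [15] used it for Banzhaf values, and SHAP-IQ [2] carried it over to interactions. RegressionMSR [17] and ProxySHAP [13] apply it to the residual of a fitted proxy model, so its variance decides whether correcting the proxy is worthwhile.

The main theorem of Thies et al. [13, Theorem 3.3] bounds this variance under size-uniform sampling. Theirs is the only proof we know. It groups coalitions by two size parameters and rewrites the resulting double sum in rising factorials. It then treats order one separately from higher orders. For higher orders, it further separates the extreme overlaps from the intermediate ones, which it handles by partial fractions.

### 1.2 Our Contributions

Our starting point is that the Shapley weights are a *marginal* of the size-uniform distribution. The ratio of the two is therefore an inverse conditional probability, which we can bound without computing it.

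1. **Variance Bound.** We prove the theorem of [13] at full strength from one inequality that holds for every order and every overlap (Theorem 3.1). The proof uses only elementary conditioning.
2. **Tightness.** A single term of the same conditional expectation gives the matching lower bound of [13] (Proposition 3.2).
3. **Tree Proxies.** As a side result, we derive the tree formula of [13] directly from the definition of the index (Proposition 3.3). The variance bounds do not use it.

## 2 Background

**Interaction Indices.** Fix a nonempty $S\subseteq N$ and let $s=|S|$. For weights $p^s_t(n)$, the interaction index of $S$ is [1, 3]

$$
\phi^p_S(\nu)=\sum_{Q\subseteq N\setminus S}p^s_{|Q|}(n)\,\Delta_S\nu(Q),
\qquad
\Delta_S\nu(Q)=\sum_{L\subseteq S}(-1)^{s-|L|}\nu(Q\cup L).
$$

Except in Section 3.3 and Appendix A.3, we use the Shapley weights

$$
p^s_t(n)=\frac1{(n-s+1)\binom{n-s}{t}}.
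$$

**Size-Uniform Sampling.** The sample $\mathcal T$ consists of independent draws from

$$
\mathbb P_{\mathrm{sampling}}(T)=\frac1{(n+1)\binom n{|T|}},\qquad T\subseteq N.
$$

**Maximum Sample Reuse.** The MSR estimator is the sample mean

$$
\hat\phi^{\mathrm{MSR}}_S(\nu;\mathcal T)=\frac1{|\mathcal T|}\sum_{T\in\mathcal T}X(T),
\qquad
X(T)=(-1)^{s-|T\cap S|}\,\nu(T)\,\frac{p^s_{|T\setminus S|}(n)}{\mathbb P_{\mathrm{sampling}}(T)}.
$$

By independence, its variance is $\mathbb V[X]/|\mathcal T|$. We write $\|\nu\|_\infty=\max_T|\nu(T)|$. As in [13], constants in asymptotic notation may depend on $s$.

## 3 Variance of MSR through Random Orders

### 3.1 One Bound for All Orders

**Theorem 3.1** (Variance of MSR; explicit form of [13, Theorem 3.3]). *Under size-uniform sampling, every game $\nu$ and every nonempty $S\subseteq N$ satisfy*

$$
\mathbb V\big[\hat\phi^{\mathrm{MSR}}_S(\nu;\mathcal T)\big]
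\;\le\;
2^{s+1}\,\frac{\|\nu\|_\infty^2}{|\mathcal T|}\,\frac{(n+1)^s}{n-s+1}\sum_{j=1}^{n}\frac1{j^s}.
$$

*In particular, the variance is $\mathcal O(\|\nu\|_\infty^2\log n/|\mathcal T|)$ for $s=1$ and $\mathcal O(\|\nu\|_\infty^2\,n^{s-1}/|\mathcal T|)$ for $s\ge2$.*

The proof is in Appendix A.1. It draws a coalition as the set of players to the left of a marker in a random row, with the players of $S$ inserted last. The index $j$ counts the gaps on the shorter side of the marker before those players arrive. The two regimes of the theorem differ only in whether $\sum_j j^{-s}$ converges.

### 3.2 Tightness

**Proposition 3.2** (Matching lower bound; cf. [13, Appendix A.2]). *For the game $\nu\equiv1$,*

$$
\mathbb V\big[\hat\phi^{\mathrm{MSR}}_S(\nu;\mathcal T)\big]
\;\ge\;
\frac1{|\mathcal T|}\,\frac{(n+1)^s}{n-s+1}\sum_{j=s}^{n}\frac1{j^s}.
$$

For fixed $s$, both rates in Theorem 3.1 are therefore attained. The proof in Appendix A.2 uses only the coalitions that contain all of $S$.

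### 3.3 Interactions of Tree-Based Proxies

A tree proxy is a linear combination of leaf games $g(T)=\mathbf 1[R\subseteq T\subseteq N\setminus L]$ with $L,R$ disjoint. By linearity, it suffices to treat one leaf. We now allow arbitrary real weights $p^s_t(n)$, and for $A\subseteq N\setminus S$ we put

$$
q^s_{s+|A|}(n)=\sum_{Q:\,A\subseteq Q\subseteq N\setminus S}p^s_{|Q|}(n).
$$

This is the index of $S$ in the game $T\mapsto\mathbf 1[S\cup A\subseteq T]$, so the $q^s_t(n)$ are the Möbius weights of [1, 13]. The linear map $p\mapsto q$ is unitriangular, so every choice of Möbius weights occurs.

**Proposition 3.3** ([13, Proposition 3.2]). *Let $\ell=|L|$, $r=|R|$ and $u=|S\cap L|$. If $S\not\subseteq L\cup R$, then $\phi^p_S(g)=0$. Otherwise,*

$$
\phi^p_S(g)=\sum_{i=0}^{\ell-u}(-1)^{u+i}\binom{\ell-u}{i}\,q^s_{r+u+i}(n).
$$

The proof is in Appendix A.3.

## 4 Conclusion

Under size-uniform sampling, MSR draws the players outside $S$ from exactly the distribution that the Shapley interaction index prescribes. Its weights correct only for the players inside $S$, and counting gaps bounds the cost of that correction.

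**Limitations and future work.** As in [13], the game is fixed and the draws are independent. A residual game fitted on the same sample is not covered. We have not optimized the dependence of the constants on $s$. The variance argument is specific to the Shapley weights, and the Banzhaf case is a separate computation in [13].

## References

[1] K. Fujimoto, I. Kojadinovic, J.-L. Marichal. Axiomatic characterizations of probabilistic and cardinal-probabilistic interaction indices. *Games and Economic Behavior* 55, 2006.

[2] F. Fumagalli, M. Muschalik, P. Kolpaczki, E. Hüllermeier, B. Hammer. SHAP-IQ: Unified approximation of any-order Shapley interactions. *NeurIPS*, 2023.

[3] M. Grabisch, M. Roubens. An axiomatic approach to the concept of interaction among players in cooperative games. *International Journal of Game Theory* 28, 1999.

[4] D. G. Horvitz, D. J. Thompson. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association* 47, 1952.

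[5] U. Kim, W. Kang, S. Choi, S. Lee. ReTRY: Reusable tree representations yielding explanations across interaction orders and indices. arXiv:2612.16101, 2026.

[6] P. Kolpaczki, V. Bengs, M. Muschalik, E. Hüllermeier. Approximating the Shapley value without marginal contributions. arXiv:2302.00736, 2023.

[7] P. Kolpaczki, M. Muschalik, F. Fumagalli, B. Hammer, E. Hüllermeier. SVARM-IQ: Efficient approximation of any-order Shapley interactions through stratification. *AISTATS*, 2024.

[8] S. Kurz, S. Napel. The roll call interpretation of the Shapley value. arXiv:1808.02696, 2018.

[9] W. Li, Y. Yu, B. K. H. Low. Adalina: Adaptive linear approximation for the Shapley value and beyond. arXiv:2604.08438, 2026.

[10] Z. Liu, K. Lee, Y. Zhang, W. Tang. First-order efficiency for probabilistic value estimation via a statistical viewpoint. arXiv:2605.02827, 2026.

[11] G. Owen. Multilinear extensions of games. *Management Science* 18, 1972.

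[12] L. S. Shapley. A value for $n$-person games. *Contributions to the Theory of Games II*, 1953.

[13] S. M. A. R. Thies, H. Baniecki, R. T. Witter, E. Hüllermeier, M. Muschalik, F. Fumagalli. Proxy-based approximation of Shapley and Banzhaf interactions. arXiv:2605.22738, 2026.

[14] S. M. A. R. Thies, P. Kolpaczki, E. Hüllermeier. Selective Shapley interaction quantification via decomposition. arXiv:2612.21709, 2026.

[15] J. T. Wang, R. Jia. Data Banzhaf: A robust data valuation framework for machine learning. *AISTATS*, 2023.

[16] R. Wettenstein, R. Mitchell, P. Yu. Quadrature-TreeSHAP: Depth-independent TreeSHAP and Shapley interactions. arXiv:2605.04497, 2026.

[17] R. T. Witter, Y. Liu, C. Musco. Regression-adjusted Monte Carlo estimators for Shapley values and probabilistic values. arXiv:2506.11849, 2025.

[18] S. L. Zabell. The rule of succession. *Erkenntnis* 31, 1989.

[19] A. Zern, K. Broelemann, G. Kasneci. Interventional SHAP values and interaction values for piecewise linear regression trees. *AAAI*, 2023.

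## Appendix A: Proofs

### A.1 Proof of Theorem 3.1

**Step 1: The weight is an inverse conditional probability.** Start with a row containing only a marker. Insert the players one at a time, each into a uniformly random gap of the row, where the two ends also count as gaps. After $k$ insertions the row is uniformly ordered. Hence any given $t$ of the $k$ inserted players are exactly those left of the marker with probability

$$
\frac{t!\,(k-t)!}{(k+1)!}=\frac1{(k+1)\binom kt}. \tag{1}
$$

Insert the players of $S$ last. Let $T$ be the final set of players left of the marker, and let $Q=T\setminus S$. By (1) with $k=n$, the law of $T$ is $\mathbb P_{\mathrm{sampling}}$. By (1) with $k=n-s$, the law of $Q$ is given by the Shapley weights. Writing $\pi(L\mid Q)=\mathbb P(T\cap S=L\mid Q)$, we therefore have

$$
X=\frac{(-1)^{s-|T\cap S|}\,\nu(T)}{\pi(T\cap S\mid Q)},
\qquad\text{and so}\qquad
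\mathbb E[X^2\mid Q]=\sum_{L\subseteq S}\frac{\nu(Q\cup L)^2}{\pi(L\mid Q)}. \tag{2}
$$

**Step 2: Counting gaps.** Just before the players of $S$ arrive, each side of the marker has at least

$$
J=1+\min\{|Q|,\;n-s-|Q|\}
$$

gaps. The number of gaps on a side never decreases, and no player chooses among more than $n+1$ gaps. So each player of $S$ lands on a prescribed side with probability at least $J/(n+1)$, whatever the earlier ones did. Thus

$$
\pi(L\mid Q)\ge\Big(\frac J{n+1}\Big)^s\qquad\text{for every }L\subseteq S. \tag{3}
$$

Since $|Q|$ is uniform on $\{0,\dots,n-s\}$, the variable $J\in\{1,\dots,n\}$ takes each value with probability at most $2/(n-s+1)$. By (2) and (3),

$$
\mathbb V[X]\le\mathbb E[X^2]
\le 2^s\|\nu\|_\infty^2\,(n+1)^s\,\mathbb E[J^{-s}]
\le 2^{s+1}\|\nu\|_\infty^2\,\frac{(n+1)^s}{n-s+1}\sum_{j=1}^n\frac1{j^s}.
$$

Dividing by $|\mathcal T|$ gives the bound. The stated rates follow because $(n+1)/(n-s+1)\le s+1$, while the sum is at most $1+\log n$ for $s=1$ and at most $2$ for $s\ge2$. ∎

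### A.2 Proof of Proposition 3.2

The first identity in (2) gives $\mathbb E[X\mid Q]=\Delta_S\nu(Q)$, which is zero for $\nu\equiv1$. The probability that all players of $S$ land left of the marker is

$$
\pi(S\mid Q)=\prod_{i=1}^s\frac{|Q|+i}{n-s+1+i}\le\Big(\frac{|Q|+s}{n+1}\Big)^s,
$$

because the factors increase with $i$. Keep only the term $L=S$ in (2). As $|Q|+s$ is uniform on $\{s,\dots,n\}$,

$$
\mathbb V[X]=\mathbb E[X^2]\ge\mathbb E\Big[\frac1{\pi(S\mid Q)}\Big]\ge\frac{(n+1)^s}{n-s+1}\sum_{j=s}^n\frac1{j^s}.
$$

Dividing by $|\mathcal T|$ gives the claim. ∎

### A.3 Proof of Proposition 3.3

The leaf game is a product with one factor per player $k$. That factor is $\mathbf 1[k\in T]$ for $k\in R$, is $1-\mathbf 1[k\in T]$ for $k\in L$, and is $1$ otherwise. Taking the difference in player $k$ replaces it by $1$, $-1$ or $0$, respectively. So $\Delta_Sg=0$ unless $S\subseteq L\cup R$, in which case

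$$
\Delta_Sg(Q)=(-1)^u\,\mathbf 1[R\setminus S\subseteq Q]\prod_{k\in L\setminus S}\big(1-\mathbf 1[k\in Q]\big).
$$

Multiply out the product and sum against $p^s_{|Q|}(n)$. Since $s+|R\setminus S|=r+u$, each of the $\binom{\ell-u}{i}$ subsets of $L\setminus S$ of size $i$ contributes $(-1)^{u+i}q^s_{r+u+i}(n)$. ∎

## Appendix B: Additional Related Work

**Origin of the results.** The variance rates, their tightness and the tree formula are due to Thies et al. [13]. Their variance proof also ends with the series $\sum_j j^{-s}$. Their comparison of rising factorials with powers is the algebraic counterpart of the fact that gap counts do not decrease. What we add is the conditional form (2) and the single bound (3), which together replace the double sum and its case analysis.

**Classical tools.** The random-order reading of the Shapley weights goes back to Shapley [12]; see [8] for a related roll-call model. The insertion process is Pólya's urn, and its transition probabilities are the Bayes–Laplace rule of succession [18]. Identity (2) says that, given $Q$, the MSR summand is a Horvitz–Thompson estimator [4] of $\Delta_S\nu(Q)$.

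**Other estimators.** The closest earlier idea is in SVARM-IQ [7], which extends [6]. It splits a sampled coalition into its parts inside and outside $S$, and controls the variance of a stratified estimator through the number of samples each stratum receives. Its bound [7, Theorem 4.2] uses one sampling factor for all strata. Our proof must keep the dependence on $J$, since replacing $J$ by $1$ in (3) gives only $\mathcal O(n^s)$. Sampling distributions for first-order values are studied in [9, 10], and [14] estimates selected interactions by reducing them to Shapley values of sub-games.

**Trees.** The product form used in Appendix A.3 is the multilinear extension [11] of the leaf game, and we claim no novelty for it. Its expansion is the decomposition of Zern et al. [19] on which [13] relies. Related leaf-wise polynomials appear in [5, 16].
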